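# A Short Proof of the Gradient Formula for the First Dirichlet Eigenvalue of a Union of Balls in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first Dirichlet Laplacian eigenvalue of a union of $m$ balls of equal radius in the plane is considered as a function of the centers. Birgin, Fernandez, Haeser and Laurain expressed its gradient through integrals over the boundary arcs, for circles in general position and, implicitly, a simple eigenvalue. A short proof of this formula is given, based on Green's identity and one explicit barrier. It needs no mapping between the domains, no material derivative and no weighted Sobolev spaces. For circles in general position, it yields Fréchet differentiability when the eigenvalue is simple and a first-order expansion when it is multiple. The existence of a minimizing configuration is recovered along the way.

## 1 Introduction

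The response of an eigenvalue to a motion of the boundary is a basic question in shape optimization. For smooth domains it is described by Hadamard's formula; see [9]. A union of overlapping balls, however, has re-entrant corners where the gradient of the eigenfunction is unbounded. When the centers move, both the positions and the angles of these corners change, and one has to show that this adds nothing to the derivative of the eigenvalue.

This was done for planar balls in general position by Birgin, Fernandez, Haeser and Laurain [2, Theorem 4]. Their proof has four stages. The perturbed union is parameterized by a bi-Lipschitz mapping constructed in [3, 4]. The transported eigenfunction is differentiated following [14], which gives a volume expression of the derivative. The corners are then straightened, and weighted Sobolev estimates from [12] show that the tensor in this expression belongs to $W^{1,1}$. Finally, a result of [11] converts the volume expression into a boundary integral.

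Several other versions of Hadamard's formula are close to this setting but do not cover it. The boundary formulas for Lipschitz domains in [5, Theorem 2.1] and [1, Theorem 4.5] assume that the eigenfunction belongs to $H^2$, which fails in general at re-entrant corners. Kozlov and Thim [10] compare the two domains directly and obtain the formula for $C^1$ domains. They also show that it can fail for perturbations of Lipschitz domains.

The proof given here dispenses with all four stages. Green's identity expresses the difference of two eigenvalues exactly by boundary integrals. Away from the corners each arc is only translated, so a first-order Taylor expansion evaluates these integrals. Near a corner the domain is a union of two balls, which a Möbius transformation sends onto a sector. This provides an explicit barrier, which shows that the corner is negligible. The only regularity results used are an $L^\infty$ bound and the classical local estimates in a ball.

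The individual tools are classical. The comparison of two domains through Green's identity goes back to the work of Rayleigh [13] and Hadamard [8]; see also [6, Chap. 15]. The barrier $\operatorname{Re}\zeta^\alpha$ in a sector is familiar from potential theory. So is the fact that finite sets are negligible for $H^1$ functions in the plane, which is also used in [2]. Our contribution is the estimate of Lemma 3, uniform in the position and angle of the corner, which lets the classical argument run on a union of balls.

Section 2 introduces the problem. In Sect. 2.1 we prove that the eigenvalue is continuous, which also gives the existence result [2, Theorem 2] without Šverák's theorem [15]. The gradient formula is proved in Sect. 2.2, and Sect. 3 contains closing comments.

**Notation:** We identify $\mathbb{R}^2$ with $\mathbb{C}$. We write $B(a,r)$ for the open ball of center $a$ and radius $r$, $d(y,E)$ for the distance from $y$ to $E$, with $d(y,\emptyset)=\infty$, and $t^+:=\max(t,0)$. Functions in $H_0^1(\Omega)$ are extended by zero. On $\partial\Omega$, the gradient of an eigenfunction is taken from inside $\Omega$. Integrals with no indicated domain are over $\mathbb{R}^2$. The positive constants $c$ and $C$ may change from line to line.

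## 2 Problem Setting and Sensitivity Analysis

Fix $m\ge1$ and $r>0$. For $\boldsymbol{x}=(x_1,\dots,x_m)\in\mathbb{R}^{2m}$, set $B_i:=B(x_i,r)$, $\Omega(\boldsymbol{x}):=\bigcup_{i=1}^m B_i$ and $\lambda(\boldsymbol{x}):=\lambda(\Omega(\boldsymbol{x}))$, where

$$\lambda(\Omega):=\min\Big\{\int|\nabla v|^2 \;:\; v\in H_0^1(\Omega),\ \int v^2=1\Big\}.$$

The minimizers are the normalized first eigenfunctions, and they solve $-\Delta v=\lambda(\Omega)v$ in $\Omega$. We denote by $u_{\boldsymbol{x}}$ a nonnegative one for $\Omega(\boldsymbol{x})$. Note that $\lambda(\boldsymbol{x})\le\Lambda:=\lambda(B(0,r))$.

Besides the weak maximum principle [7, Theorem 8.1], we use three textbook facts.

**(F1)** If $\Omega$ is connected, then $\lambda(\Omega)$ is simple and has an eigenfunction that is positive in $\Omega$; see [7, Theorem 8.38]. Hence, if $\Omega$ has finitely many components, $\lambda(\Omega)$ is the least of their first eigenvalues, and its eigenspace is spanned by the first eigenfunctions of the components that attain it.

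**(F2)** If $v\in H_0^1(\Omega)$ and $-\Delta v=f\in L^2(\Omega)$, then $\|v\|_{L^\infty}\le C\|f\|_{L^2}$, where $C$ depends only on a bound for the area of $\Omega$; see [7, Theorem 8.16]. Hence $0\le u_{\boldsymbol{x}}\le N$ with $N$ independent of $\boldsymbol{x}$.

**(F3)** Let $B$ be a ball, $U$ an open set and $K\subset U$ compact. Suppose that $v\in H^1(\mathbb{R}^2)$ satisfies $|v|\le N$, $v=0$ in $U\setminus B$, and $-\Delta v=\mu v$ in $U\cap B$ with $0\le\mu\le\Lambda$. Then $v$ is smooth in $U\cap\overline B$, and its derivatives of order at most two are bounded on $K\cap\overline B$ by a constant depending only on $B,U,K,N,\Lambda$; see [7, Sects. 6.2 and 8.4].

We also need a cut-off function. Given $\boldsymbol{x}$, let $Z$ be the finite set of points where two noncoincident circles $\partial B_i$, $\partial B_j$ meet. Near each point of $\partial\Omega(\boldsymbol{x})\setminus Z$, the set $\Omega(\boldsymbol{x})$ coincides with a single ball. The function

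$$\eta_\epsilon:=\min\big\{1,\,(d(\cdot,Z)/\epsilon-1)^+\big\}$$

vanishes near $Z$ and increases to $1$ outside $Z$ as $\epsilon\downarrow0$. Its gradient is bounded by $1/\epsilon$ and supported in a set of area $O(\epsilon^2)$, so it is bounded in $L^2$. Therefore

$$\eta_\epsilon v\rightharpoonup v\ \text{ weakly in } H^1(\mathbb{R}^2)\quad\text{for every bounded } v\in H^1(\mathbb{R}^2). \tag{1}$$

### 2.1 Existence of Solutions

No condition on the centers is needed in this section. Only the following lemma is used in the proof of the gradient formula.

**Lemma 1** *If $\boldsymbol{x}_n\to\boldsymbol{x}$, then $\lambda(\boldsymbol{x}_n)\to\lambda(\boldsymbol{x})$. If moreover $\Omega(\boldsymbol{x})$ is connected, then $u_{\boldsymbol{x}_n}\to u_{\boldsymbol{x}}$ in $L^2(\mathbb{R}^2)$.*

*Proof* Write $\Omega=\Omega(\boldsymbol{x})$. Each function in $C_c^\infty(\Omega)$ is supported in $\Omega(\boldsymbol{x}_n)$ for large $n$, so $\limsup\lambda(\boldsymbol{x}_n)\le\lambda(\boldsymbol{x})$.

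The functions $u_{\boldsymbol{x}_n}$ are bounded in $H^1$ and supported in a fixed ball. Thus any subsequence has a further subsequence converging weakly in $H^1$ and strongly in $L^2$. Its limit $v$ satisfies $0\le v\le N$ and $\int v^2=1$, and vanishes outside $\overline\Omega$.

A partition of unity writes $\eta_\epsilon v$ as a finite sum of $H^1(\mathbb{R}^2)$ functions, each of which vanishes outside one ball $B_i$ and so belongs to $H_0^1(B_i)$. Hence $\eta_\epsilon v\in H_0^1(\Omega)$, and $v\in H_0^1(\Omega)$ by (1). Along the subsequence,

$$\lambda(\boldsymbol{x})\le\int|\nabla v|^2\le\liminf\lambda(\boldsymbol{x}_n)\le\limsup\lambda(\boldsymbol{x}_n)\le\lambda(\boldsymbol{x}).$$

This proves the first claim and shows that $v$ is a first eigenfunction. If $\Omega$ is connected, then $v=u_{\boldsymbol{x}}$ by (F1). □

**Theorem 1** *The function $\lambda$ attains its minimum on $\mathbb{R}^{2m}$. For every minimizer $\boldsymbol{x}^\star$, the set $\Omega(\boldsymbol{x}^\star)$ is connected. In particular, $|x_i^\star-x_j^\star|<2mr$ for all $i,j$ and, if $m\ge2$, $\min_{j\ne i}|x_i^\star-x_j^\star|<2r$ for all $i$.*

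*Proof* Suppose that $\Omega(\boldsymbol{x})$ is disconnected, and let $\omega$ be a component with $\lambda(\omega)=\lambda(\boldsymbol{x})$. As in [2], we enlarge $\omega$ using the remaining balls: move all their centers to a rightmost point of $\overline\omega$. The new union is connected and strictly contains $\omega$. The first eigenfunction of $\omega$ is admissible for it but vanishes on a nonempty open subset, so by (F1) the eigenvalue has strictly decreased.

It therefore suffices to minimize over connected unions, and every minimizer is connected. In a connected union any two balls are joined by a chain of overlapping balls, which gives the stated inequalities. After a translation that puts $x_1$ at the origin, these configurations lie in a fixed compact set, on which $\lambda$ attains its minimum by Lemma 1. □

### 2.2 Shape Sensitivity Analysis

Fix $\boldsymbol{x}$. For $h=(h_1,\dots,h_m)\in\mathbb{R}^{2m}$ write

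$$\Omega_h:=\Omega(\boldsymbol{x}+h),\qquad \lambda_h:=\lambda(\boldsymbol{x}+h),\qquad u_h:=u_{\boldsymbol{x}+h},$$

and set $\Omega:=\Omega_0$, $u:=u_0$. Let $\mathcal{A}_i:=\partial B_i\cap\partial\Omega$, and let $\nu_i$ be the outward unit normal to $B_i$. A *vertex* is a point of $\mathcal{A}_i\cap\mathcal{A}_j$ with $i\ne j$, and $\mathcal{V}$ is the set of vertices. It is finite under the general position hypothesis of [2], which reads as follows.

**Assumption 1** For $i\ne j$, the distance $|x_i-x_j|$ is neither $0$ nor $2r$, and no point lies on three of the circles $\partial B_1,\dots,\partial B_m$.

We start from an exact identity, which holds for all configurations.

**Lemma 2** *For every $h\in\mathbb{R}^{2m}$, the integrals below are finite and*

$$(\lambda_h-\lambda_0)\int u\,u_h=\int_{\partial\Omega_h}u\,|\nabla u_h|-\int_{\partial\Omega}u_h\,|\nabla u|. \tag{2}$$

*Proof* Away from $Z$, the function $u$ is smooth up to $\partial\Omega$ by (F3), and its outward normal derivative is $-|\nabla u|$. Since $\eta_\epsilon u_h$ belongs to $H^1$ and vanishes near $Z$, Green's formula gives

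$$\int_{\partial\Omega}\eta_\epsilon u_h|\nabla u|=\lambda_0\int u\,\eta_\epsilon u_h-\int\nabla u\cdot\nabla(\eta_\epsilon u_h).$$

Using monotone convergence on the left and (1) on the right, we obtain

$$\int_{\partial\Omega}u_h|\nabla u|=\lambda_0\int u\,u_h-\int\nabla u\cdot\nabla u_h.$$

Exchange the roles of the two configurations and subtract. □

The next lemma controls both boundary integrals in (2) near a vertex.

**Lemma 3** *Let Assumption 1 hold and let $a\in\mathcal{V}$. There are constants $C,\delta,\sigma>0$ such that, for all $h,k$ in a fixed neighborhood of $0\in\mathbb{R}^{2m}$ and all $\epsilon\in(0,\delta]$,*

$$\int_{\partial\Omega_k\cap B(a,\epsilon)}|\nabla u_k|^2\le C\epsilon^\sigma,\qquad \int_{\partial\Omega_k\cap B(a,\epsilon)}u_h|\nabla u_k|\le C|h-k|\,\epsilon^\sigma. \tag{3}$$

*Proof* Let $\partial B_i\cap\partial B_j=\{a,b\}$. By Assumption 1 we can choose $D:=B(a,2\delta)$ whose closure avoids $b$ and all the other closed balls. For small $h$, the set $\Omega_h$ coincides in $D$ with $(B_i+h_i)\cup(B_j+h_j)$, and the two circles meet at points $a_h,b_h$ depending smoothly on $h$, with $a_0=a$, $b_0=b$. All constants below are independent of small $h$ and $k$.

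*Step 1: the barrier.* The Möbius transformation

$$\zeta_h(z):=\frac{z-a_h}{b_h-z}$$

sends the two balls to half-planes and their common chord to the positive real axis. Since it preserves angles, it maps their union onto the sector

$$S_h:=\{\zeta\ne0:|\arg\zeta|<\theta_h/2\},\qquad \theta_h:=\pi+2\arcsin\frac{|x_i+h_i-x_j-h_j|}{2r}\in(\pi,2\pi).$$

For $z\in D$, the map $(h,z)\mapsto\zeta_h(z)$ is Lipschitz, and $c|z-a_h|\le|\zeta_h(z)|\le C$ and $|\zeta_h'(z)|\ge c$. Set

$$\alpha_h:=\pi/\theta_h\in(1/2,1),\qquad F_h(\zeta):=|\zeta|^{\alpha_h}\cos(\alpha_h\arg\zeta),\quad \arg\zeta\in[-\pi,\pi].$$

The function $F_h$ is continuous on $\mathbb{C}$, positive and harmonic in $S_h$, and zero on $\partial S_h$. Thus $w:=F_h\circ\zeta_h$ is harmonic in $\Omega_h\cap D$. Since $\alpha_h<1$, it satisfies there

$$0<w\le C,\qquad |\nabla w|=\alpha_h|\zeta_h|^{\alpha_h-1}|\zeta_h'|\ge c.$$

The expression for $|\nabla w|$ also shows that $w\in H^1(\Omega_h\cap D)$.

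Fix a smooth $\psi\ge0$ equal to $0$ on $B(a,\delta)$ and to $N$ near $\partial D$. For a sufficiently large constant $M$, the function $W:=M(1-e^{-w})+\psi$ satisfies

$$-\Delta W=Me^{-w}|\nabla w|^2-\Delta\psi\ge\Lambda N\ge-\Delta u_h\quad\text{in }\Omega_h\cap D.$$

Moreover, $(u_h-W)^+$ lies between $0$ and $u_h$ and vanishes near $\partial D$, so it belongs to $H_0^1(\Omega_h\cap D)$. The weak maximum principle gives $u_h\le W$. In particular,

$$u_h\le M\,F_h\circ\zeta_h\quad\text{in }\Omega_h\cap B(a,\delta). \tag{4}$$

*Step 2: evaluation of the barrier.* We have

$$F_h(\zeta)\le3|\xi|^{\alpha_h-1}|\zeta-\xi|\quad\text{for all }\zeta\in\mathbb{C},\ \xi\in\partial S_h\setminus\{0\}. \tag{5}$$

Indeed, by homogeneity we may take $|\xi|=1$. If $|\zeta-\xi|<1/2$, use $F_h(\xi)=0$ and the bound $|\nabla F_h|\le2$, valid in $B(\xi,1/2)$ off the negative real axis. Otherwise $F_h(\zeta)\le1+|\zeta-\xi|\le3|\zeta-\xi|$.

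Fix $\gamma\in(1-\alpha_0,1/2)$, so that $1-\alpha_h\le\gamma$ for small $h$. Let $y,z\in B(a,\delta)$ with $y\in\partial\Omega_k\setminus\{a_k\}$. Then $\zeta_k(y)\in\partial S_k$. Rotating this point through the angle $|\theta_h-\theta_k|/2\le C|h-k|$ gives $\xi\in\partial S_h$ with

$$c|y-a_k|\le|\xi|\le C,\qquad |\zeta_h(z)-\xi|\le C\big(|z-y|+|h-k|\big).$$

By (4), (5) and the fact that $u_h=0$ outside $\Omega_h$,

$$u_h(z)\le C|y-a_k|^{-\gamma}\big(|z-y|+|h-k|\big). \tag{6}$$

We use (6) twice, first with $h=k$ and $z\to y$ along the inner normal, and then with $z=y$:

$$|\nabla u_k(y)|\le C|y-a_k|^{-\gamma},\qquad u_h(y)\le C|h-k|\,|y-a_k|^{-\gamma}.$$

The set $\partial\Omega_k\cap B(a,\epsilon)$ is contained in two arcs of length $O(\epsilon)$ of circles of radius $r$ through $a_k$. The integral of $|y-a_k|^{-2\gamma}$ over it is therefore at most $C\epsilon^{1-2\gamma}$. This gives (3) with $\sigma=1-2\gamma$. □

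By Lemma 3, (F1) and (F3), under Assumption 1 every first eigenfunction $v$ of $\Omega$ satisfies $|\nabla v|\in L^2(\partial\Omega)$. We may thus define

$$G(v):=-\left(\int_{\mathcal{A}_1}|\nabla v|^2\nu_1,\ \dots,\ \int_{\mathcal{A}_m}|\nabla v|^2\nu_m\right)^{\!\top}\in\mathbb{R}^{2m}.$$

Formula (7) below is [2, Theorem 4].

**Theorem 2** *Let Assumption 1 hold. If $\lambda(\boldsymbol{x})$ is simple, in particular if $\Omega(\boldsymbol{x})$ is connected, then $\lambda$ is Fréchet differentiable at $\boldsymbol{x}$ and*

$$\nabla\lambda(\boldsymbol{x})=G(u). \tag{7}$$

*Whatever the multiplicity, if $E$ is the set of normalized first eigenfunctions of $\Omega(\boldsymbol{x})$, then*

$$\lambda(\boldsymbol{x}+h)=\lambda(\boldsymbol{x})+\min_{v\in E}G(v)\cdot h+o(|h|)\quad\text{as }h\to0. \tag{8}$$

*Consequently, whenever $\nabla\lambda(\boldsymbol{x})$ exists, it equals $G(v)$ for every $v\in E$.*

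*Proof* Suppose first that $\Omega$ is connected. Fix a small $\epsilon>0$ and set

$$\Gamma_i:=\{y\in\partial B_i: d(y,\mathcal{V})\ge\epsilon\},\qquad K_i:=\Gamma_i\cap\mathcal{A}_i.$$

Points of $K_i$ lie outside all the other closed balls, while points of $\Gamma_i\setminus K_i$ lie inside another open ball. Both conditions are open. Hence both sets are compact, and the conditions persist when the balls move slightly. For small $h$, it follows that $\partial\Omega_h$ is the disjoint union of the sets $K_i+h_i$ and of a remainder contained in $\bigcup_{a\in\mathcal{V}}B(a,2\epsilon)$. It also follows that $\Omega_h-h_i$ coincides with $B_i$ in a fixed neighborhood of $K_i$.

Apply Lemma 3, with the pairs $(h,0)$ and $(0,h)$, to the remainders in (2). This gives

$$(\lambda_h-\lambda_0)\int u\,u_h=\sum_{i=1}^m\int_{K_i}\Big(u(y+h_i)\,|\nabla u_h(y+h_i)|-u_h(y)\,|\nabla u(y)|\Big)+O(\epsilon^\sigma|h|), \tag{9}$$

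where $\sigma>0$ and the constant in the last term are independent of $\epsilon$.

Fix $i$ and put $v_h:=u_h(\cdot+h_i)$, so that $v_0=u$. By Lemma 1, $v_h\to u$ in $L^2$. By (F3) and the Arzelà–Ascoli theorem, the convergence holds in $C^1$ on a neighborhood of $K_i$ in $\overline{B_i}$. For $y\in K_i$ and small $p\in\mathbb{R}^2$, we have

$$r-|y+p-x_i|=-p\cdot\nu_i(y)+O(|p|^2).$$

Near $K_i$ the function $v_h$ vanishes outside $B_i$, so integration along a radius yields

$$v_h(y+p)=|\nabla u(y)|\,(-p\cdot\nu_i(y))^++o(|p|)\quad\text{as }(h,p)\to0,$$

uniformly in $y\in K_i$. The integrand in (9) is $v_0(y+h_i)|\nabla v_h(y)|-v_h(y-h_i)|\nabla u(y)|$. Uniformly on $K_i$, it therefore equals

$$|\nabla u|^2\big[(-h_i\cdot\nu_i)^+-(h_i\cdot\nu_i)^+\big]+o(|h|)=-|\nabla u|^2\,h_i\cdot\nu_i+o(|h|).$$

By the first estimate in (3), integrating the main term over $\mathcal{A}_i$ instead of $K_i$ changes the result by $O(\epsilon^\sigma|h|)$. Thus

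$$\limsup_{h\to0}\frac1{|h|}\left|(\lambda_h-\lambda_0)\int u\,u_h-G(u)\cdot h\right|\le C\epsilon^\sigma.$$

Since $\epsilon$ is arbitrarily small and $\int u\,u_h\to1$ by Lemma 1, we obtain $\lambda_h-\lambda_0=G(u)\cdot h+o(|h|)$. This proves the theorem for connected $\Omega$.

In general, the components of $\Omega$ have disjoint closures, because no two circles are tangent. They therefore remain separate for small $h$, and $\lambda_h$ is the least of their first eigenvalues. Let $u^1,\dots,u^q$ be the nonnegative normalized first eigenfunctions of the components with eigenvalue $\lambda_0$. The connected case, applied to each component, gives

$$\lambda_h=\lambda_0+\min_{1\le\ell\le q}G(u^\ell)\cdot h+o(|h|).$$

By (F1), each $v\in E$ has the form $\sum_\ell c_\ell u^\ell$ with $\sum_\ell c_\ell^2=1$, and then $G(v)=\sum_\ell c_\ell^2G(u^\ell)$. This proves (8), and (7) is the case $q=1$. Finally, if a partial derivative of $\lambda$ exists at $\boldsymbol{x}$, then by (8) it equals both the minimum and the maximum over $E$ of the corresponding coordinate of $G(v)$. □

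**Remark 1** Simplicity is implicit in the statement of [2, Theorem 4], since Assumption 1 alone does not ensure that the gradient exists. To see this, let $g(s)$ be the eigenvalue of two balls whose centers are at distance $s$. It is continuous on $[0,r]$ and differentiable on $(0,r)$, and $g(r)<g(0)$ by (F1). Hence $g'(s_0)\ne0$ for some $s_0\in(0,r)$. For two distant pairs of balls the eigenvalue is $\min\{g(s_1),g(s_2)\}$, which is not differentiable at $s_1=s_2=s_0$.

**Remark 2** Assumption 1 was used only at points of $\partial\Omega$. Theorem 2 therefore holds as soon as each vertex lies on $\partial B_i$ for exactly two indices $i$ and these two circles cross transversally. Tangencies and triple intersections inside $\Omega$ play no role.

## 3 Conclusions and Future Works

For planar balls in general position, the gradient formula of [2] follows from the identity (2) and the pointwise bound (6). The corners contribute nothing because their angles are less than $2\pi$, which is what allows $\gamma<1/2$ in Lemma 3.

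Two situations are not covered. The first is a tangency, a triple intersection or a pair of coincident circles on the boundary of the union, where the barrier is not available. The second is a union of balls in higher dimensions, where a barrier would be needed along edges and at points common to several spheres.

## References

1. Berkolaiko, G., Canzani, Y., Cox, G., Kuchment, P., Marzuola, J.L.: Stability of spectral partitions with corners. arXiv:2411.02378 (2024)
2. Birgin, E.G., Fernandez, L., Haeser, G., Laurain, A.: Optimization of the first Dirichlet Laplacian eigenvalue with respect to a union of balls. J. Geom. Anal. **33**, 184 (2023)
3. Birgin, E.G., Laurain, A., Massambone, R., Santana, A.G.: A shape optimization approach to the problem of covering a two-dimensional region with minimum-radius identical balls. SIAM J. Sci. Comput. **43**, A2047–A2078 (2021)
4. Birgin, E.G., Laurain, A., Massambone, R., Santana, A.G.: A shape-Newton approach to the problem of covering with identical balls. SIAM J. Sci. Comput. **44**, A798–A824 (2022)
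5. Bogosel, B., Bucur, D.: On the polygonal Faber–Krahn inequality. arXiv:2203.16409 (2022)
6. Garabedian, P.R.: Partial Differential Equations. Wiley, New York (1964)
7. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order. Classics in Mathematics. Springer, Berlin (2001)
8. Hadamard, J.: Mémoire sur le problème d'analyse relatif à l'équilibre des plaques élastiques encastrées (1908). In: Œuvres, vol. 2, pp. 515–631. CNRS, Paris (1968)
9. Henrot, A.: Extremum Problems for Eigenvalues of Elliptic Operators. Birkhäuser, Basel (2006)
10. Kozlov, V., Thim, J.: Hadamard asymptotics for eigenvalues of the Dirichlet Laplacian. arXiv:1809.08580 (2018)
11. Laurain, A.: Distributed and boundary expressions of first and second order shape derivatives in nonsmooth domains. J. Math. Pures Appl. **134**, 328–368 (2020)
12. Maz'ya, V., Nazarov, S., Plamenevskij, B.: Asymptotic Theory of Elliptic Boundary Value Problems in Singularly Perturbed Domains, vol. I. Birkhäuser, Basel (2000)
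13. Rayleigh, Lord: The Theory of Sound, vol. 1, 2nd edn. Macmillan, London (1894)
14. Sokołowski, J., Zolésio, J.-P.: Introduction to Shape Optimization. Springer, Berlin (1992)
15. Šverák, V.: On optimal shape design. J. Math. Pures Appl. **72**, 537–551 (1993)
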